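\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\title{Positive series for the distributions of all eigenvalues of a singular beta $F$-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}
We consider a central real, complex or quaternion $F$-matrix ($\beta=1,2,4$) of order $m$ with arbitrary covariance matrices. Its denominator has $p\ge m$ degrees of freedom, and its numerator may be singular. Shimizu and Hashiguchi expressed the distribution of the largest eigenvalue as a hypergeometric function. We extend their formula to the $k$th largest eigenvalue for every $k$, as a series with explicit nonnegative coefficients. The terms are Jack polynomials if $(p-m+k)\beta/2$ is an integer. In the remaining real cases, spherical functions with half-integer indices also occur. For the indices $k$ that satisfy the integrality condition, the formula holds for every $\beta>0$, and we also obtain the joint distribution: the reciprocals of these eigenvalues are distributed as the times at which a growing random partition reaches prescribed boxes.

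\section{Introduction}
Let $A\sim W^\beta_m(n,\Sigma_1)$ and $B\sim W^\beta_m(p,\Sigma_2)$ be independent Wishart matrices with $p\ge m$, and let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $AB^{-1}$. Their distribution depends on the eigenvalues of $\Sigma=\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$. Roy's test uses $q_1$, while the subsequent eigenvalues indicate in how many directions the two populations differ.

Exact results are most complete for $q_1$. In the real nonsingular case, Khatri~\cite{Khatri} obtained a finite series for odd $p-m$, and Venables~\cite{Venables} gave a finite series with positive terms for $\Sigma=I_m$. Chikuse~\cite{Chikuse} and Hashiguchi et al.~\cite{HTT} expressed the distribution by a function ${}_2F_1$ of a matrix argument. Chiani~\cite{Chiani} found a Pfaffian for $\Sigma=I_m$. Dubbs and Edelman~\cite{DE} defined the nonsingular ensemble for all $\beta>0$ and studied its extreme eigenvalue. Shimizu and Hashiguchi~\cite[Theorem~3]{SH22} derived the distribution of $q_1$ in the singular case $n<m$ for $\beta=1,2,4$.

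Less is known about the other eigenvalues. Davis~\cite{Davis} characterized their real null distributions by a differential equation. For general $\Sigma$, one can expand the joint density in zonal polynomials, but each term must then be integrated over an ordered region; see Krishnaiah and Chattopadhyay~\cite{KC}. Wirtz et al.~\cite{WWKK} treated the complex case with determinants and obtained the mean eigenvalue density in the real case.

In this paper, we show that every $q_k$ has a formula as explicit as the one for $q_1$. Put $\theta=\beta/2$ and $Z=\Sigma(\Sigma+xI_m)^{-1}$. If $a_k=(p-m+k)\theta$ is an integer, then
\begin{align}\label{intro}
\Pr(q_k>x)=|I_m-Z|^{n\theta}\sum_{\kappa:\ \kappa_k\ge a_k}(n\theta)_\kappa\frac{C_\kappa(Z)}{|\kappa|!}.
\end{align}
This is the binomial series of $|I_m-Z|^{-n\theta}$, normalized and restricted by one inequality on the $k$th part of the partition. It holds for every $\beta>0$, and it extends to the joint distribution of all $q_k$ with integer $a_k$. The integrality condition always holds for complex and quaternion matrices. For real matrices it holds for every second $k$, and we give a companion series for the other $k$. Thus all marginal distributions are obtained for $\beta=1,2,4$, with the theorem of~\cite{SH22} as the case $k=1$.

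The proof compares the eigenvalues with a Markov process on partitions. This process is of the type studied by Gorin and Shkolnikov~\cite{GS}. For $\beta=2$, related correspondences between discrete and continuous ensembles appear in Borodin and Olshanski~\cite{BO} and Gorin and Rahman~\cite{GR}. The conditions $\kappa_k\ge a_k$ also describe the composition series of Faraut and Kor\'anyi~\cite{FK90}, and the special role of every second real eigenvalue is familiar from Forrester and Rains~\cite{FR}. Our argument shows that the two sets of probabilities solve the same parabolic equation in the covariance parameters, and then applies the maximum principle.

Section~2 collects facts on Jack polynomials and beta-Wishart distributions. Section~3 treats the eigenvalues of a beta-Wishart matrix. Section~4 contains the main results, Theorems~\ref{th:F} and~\ref{th:joint}, on the $F$-matrix. Section~5 gives examples.

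\section{Jack polynomials and beta-Wishart distributions}
We fix $\beta>0$ and $\theta=\beta/2$. A symmetric function of a Hermitian matrix means that function of its eigenvalues. We write $\Omega=\diag(\omega_1,\dots,\omega_m)$, $\partial_i=\partial/\partial\omega_i$ and $\etr(\cdot)=\exp\tr(\cdot)$. The letter $K$ denotes a constant that may change from line to line.

Let $P_m$ be the set of partitions $\kappa$ with at most $m$ parts, let $|\kappa|=\sum_i\kappa_i$, and let $(a)_\kappa=\prod_i(a-(i-1)\theta)_{\kappa_i}$. The Jack polynomials $C_\kappa$ with parameter $1/\theta$ are normalized by $\sum_{|\kappa|=j}C_\kappa(\Omega)=(\tr\Omega)^j$. The facts below are standard; see \cite{Stanley,Lassalle,BF97}.

The polynomial $C_\kappa$ is a nonnegative combination of monomials dominated by $\kappa$. At $\omega_m=0$ it vanishes if $\kappa_m>0$, and otherwise it becomes $C_\kappa$ in $m-1$ variables. The value $C_\kappa(I_m)$ is $(m\theta)_\kappa$ times a factor independent of $m$. Put
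\[
\ell_i=\kappa_i+(m-i)\theta,\qquad
\varphi_\kappa(\Omega)=\frac{C_\kappa(\Omega)}{C_\kappa(I_m)},\qquad
D_\kappa(\Omega)=\frac{C_\kappa(\Omega)}{|\kappa|!}=d_\kappa\varphi_\kappa(\Omega).
\]
Then
\begin{align}\label{d}
d_\kappa=\prod_{i=1}^m\frac{\Gamma(\theta)}{\Gamma(i\theta)\Gamma(\ell_i+1)}
\prod_{i<j}\frac{(\ell_i-\ell_j)\Gamma(\ell_i-\ell_j+\theta)}{\Gamma(\ell_i-\ell_j+1-\theta)}.
\end{align}
For $\omega_1\ge\cdots\ge\omega_m\ge0$, it follows that $D_\kappa(\Omega)\le K(1+|\kappa|)^K\prod_i\omega_i^{\kappa_i}/\kappa_i!$. Summing this bound, we have for each fixed $a$
\begin{align}\label{decay}
R_a(\Omega):=\etr(-\Omega)\sum_{\kappa\in P_m,\ \kappa_m<a}D_\kappa(\Omega)\le K(1+\tr\Omega)^Ke^{-\min_i\omega_i}.
\end{align}
We also have $R_a\le1$, because $\sum_\kappa D_\kappa(\Omega)=\etr(\Omega)$.

We use the operators
\[
\partial=\sum_i\partial_i,\qquad \cE=\sum_i\omega_i\partial_i,\qquad
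\cD=\sum_i\omega_i^2\partial_i^2+2\theta\sum_{i\ne j}\frac{\omega_i^2}{\omega_i-\omega_j}\partial_i .
\]
The function $\varphi_\kappa$ is an eigenfunction of $\cD$ with eigenvalue $\sum_i\kappa_i\{\kappa_i-1+2\theta(m-i)\}$. Let $e_i$ be the $i$th unit vector and $\psi_i^\pm(\kappa)=\prod_{j\ne i}(\ell_i-\ell_j\pm\theta)/(\ell_i-\ell_j)$. Then
\begin{align}\label{pieri}
(\tr\Omega)\varphi_\kappa=\sum_i\psi_i^+(\kappa)\varphi_{\kappa+e_i},\qquad
\partial\varphi_\kappa=\sum_i\ell_i\psi_i^-(\kappa)\varphi_{\kappa-e_i}.
\end{align}
The coefficients are nonnegative, and they vanish when $\kappa\pm e_i\notin P_m$. Iterating the first formula gives
\begin{align}\label{binom}
\etr(t\Omega)D_\mu(\Omega)=\sum_{\kappa\supseteq\mu}\binom{\kappa}{\mu}t^{|\kappa|-|\mu|}D_\kappa(\Omega),
\end{align}
which defines the generalized binomial coefficients $\binom{\kappa}{\mu}\ge0$.

For real $p$, put $a_i=(p-m+i)\theta$, $c=m(1-a_1)$ and
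\begin{align*}
\cL_p&=\tfrac12[\partial,\cD]+(1-p\theta)\partial\\
&=\sum_i\omega_i\partial_i^2+(1-p\theta)\partial+2\theta\sum_{i<j}\frac{\omega_i\partial_i-\omega_j\partial_j}{\omega_i-\omega_j}.
\end{align*}
On symmetric $C^2$ functions, the last quotient extends continuously to $\omega_i=\omega_j$, where it equals
\begin{align}\label{diagonal}
\partial_i+\tfrac12\omega_i(\partial_i-\partial_j)^2.
\end{align}
The eigenvalues of $\cD$ at $\kappa$ and $\kappa-e_i$ differ by $2(\ell_i-1)$, and $\ell_i-p\theta=\kappa_i-a_i$. Hence
\begin{align}\label{lower}
\cL_p\varphi_\kappa=\sum_i(\kappa_i-a_i)\,\ell_i\,\psi_i^-(\kappa)\,\varphi_{\kappa-e_i}.
\end{align}
The factor $\kappa_i-a_i$ is the origin of the restriction in (\ref{intro}). Direct differentiation also gives the operator identities
\begin{align}
\etr(t\Omega)\,\cL_p\,\etr(-t\Omega)&=\cL_p-t(2\cE+c)+t^2\tr\Omega,\label{conj1}\\
|\Omega|^{-p\theta}\cL_p\,|\Omega|^{p\theta}&=\cL_{-p}.\label{conj2}
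\end{align}

For $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$, let
\[
J(\Omega,\Lambda)=\sum_{\kappa\in P_m}\varphi_\kappa(\Omega)D_\kappa(-\Lambda).
\]
If $\Lambda$ has rank $r$, this is the heterogeneous hypergeometric function ${}_0F_0^{(\beta;m,r)}$ of~\cite{SH21}. It is symmetric in its two arguments and satisfies
\begin{align}\label{J}
J(\Omega+tI_m,\Lambda)=\etr(-t\Lambda)J(\Omega,\Lambda),\qquad
J(\Omega,\Lambda)=\int e^{-\sum_i\omega_i\eta_i}\,\nu_\Lambda(d\eta).
\end{align}
Here $\nu_\Lambda$ is a probability measure on the convex hull of the permutations of $(\lambda_1,\dots,\lambda_m)$; see \cite{BF98,Rosler}.

We call $p$ \emph{admissible} if $p\in\{1,\dots,m-1\}$ or $p>m-1$. We put $r=p$ in the first case and $r=m$ in the second. For $\Omega>0$, let $\cW_m(p,\Omega)$ be the distribution of $\lambda_1\le\cdots\le\lambda_m$ under which the first $m-r$ values are zero and the others have the density
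\begin{align}\label{density}
\rho(\Lambda;\Omega)=c_0|\Omega|^{p\theta}\prod_i\lambda_i^{(p+m-2r+1)\theta-1}\prod_{i<j}(\lambda_j-\lambda_i)^{2\theta}J(\Omega,\Lambda).
\end{align}
The products run over the $r$ positive values, and $c_0$ makes the total mass one at $\Omega=I_m$.

For $\beta=1,2,4$ and integer $p$, let $W^\beta_m(p,\Sigma)$ be the distribution of $XX^*$, where $X$ is a real, complex or quaternion $m\times p$ matrix with density proportional to $\etr(-\theta X^*\Sigma^{-1}X)$. Then $\cW_m(p,\Sigma^{-1})$ is the distribution of the eigenvalues of $\theta XX^*$; see \cite{Muirhead,DEKV,SH21}.

The next lemma extends known facts to all admissible $p$.

\begin{lemma}\label{lem:basic}
Let $p$ be admissible and $\Omega>0$.

\noindent{\rm(i)} $\cW_m(p,\Omega)$ is a probability distribution, and for $t\ge0$,
\begin{align}\label{moment}
\E[\etr(-t\Lambda)D_\kappa(\Lambda)]=|I_m+t\Omega^{-1}|^{-p\theta}(p\theta)_\kappa D_\kappa\big((\Omega+tI_m)^{-1}\big).
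\end{align}
{\rm(ii)} Its positive values are generated from the empty list in $m$ steps. At step $j$, the current list $y_1,\dots,y_h$ is replaced by the positive roots $z$ of
\begin{align}\label{secular}
\omega_j=\frac{\gamma_0}{z}+\sum_{i=1}^h\frac{\gamma_i}{z-y_i}.
\end{align}
The $\gamma_i$ are new independent gamma variables with unit scale. Their shape is $\theta$ for $i\ge1$ and $(p-h)\theta$ for $i=0$, where $\gamma_0=0$ if $h=p$.
\end{lemma}
\begin{proof}
(i) By the first identity in (\ref{J}), it suffices to prove (\ref{moment}) for $t=0$. For $p>m-1$, this is Macdonald's Laplace transform formula, proved in \cite{BF98}; see also \cite{BR}. Interchanging $p$ and $m$ and using $(m\theta)_\kappa C_\kappa(I_p)=(p\theta)_\kappa C_\kappa(I_m)$, we obtain the formula for $\Omega=I_m$ and $p\in\{1,\dots,m-1\}$ as well. Thus, for $\Omega=I_m$, the mean of any symmetric polynomial is a polynomial in $p$ on the whole admissible set.

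By scaling, we may assume $0<\Omega\le I_m$. From (\ref{J}) and monotone convergence,
\[
|\Omega|^{-p\theta}\int D_\kappa(\Lambda)\rho(\Lambda;\Omega)\,d\lambda
=\sum_\mu D_\mu(I_m-\Omega)\int D_\kappa(\Lambda)\varphi_\mu(\Lambda)\rho(\Lambda;I_m)\,d\lambda .
\]
The coefficients of this series in $I_m-\Omega$ are polynomials in $p$. So are the Taylor coefficients of $|\Omega|^{-p\theta}(p\theta)_\kappa D_\kappa(\Omega^{-1})$. They agree for $p>m-1$, and hence for all admissible $p$. The case $\kappa=\emptyset$ gives total mass one.

(ii) For integers $p\ge m$, this is the construction of Dubbs et al.~\cite{DEKV} and Forrester~\cite{Forrester}. In general, put $y_0=0$. The new list $y'$ satisfies
\[
\prod_i(1-uy_i')=\prod_{i=1}^h(1-uy_i)\Big(1-\frac{u}{\omega_j}\sum_{i=0}^h\frac{\gamma_i}{1-uy_i}\Big).
\]
Its power sums are therefore polynomials in the old power sums and the variables $\sum_{i\ge0}\gamma_iy_i^l$, $l\ge0$. Given $y$, the joint cumulant of those with exponents $l_1,\dots,l_s$ is $\theta(s-1)!\sum_{i\ge1}y_i^{l_1+\cdots+l_s}$, where the sum is replaced by $p$ if all exponents vanish. By induction on $j$, the mean of $D_\kappa$ at the final list is a polynomial in $p$. It must equal $(p\theta)_\kappa D_\kappa(\Omega^{-1})$, since it does so for integers $p\ge m$. These moments determine the distribution, because they give $\E\,\etr(u\Lambda)=|I_m-u\Omega^{-1}|^{-p\theta}<\infty$ for small $u>0$.
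\end{proof}

We also need singular $\Omega$. Suppose that exactly $j\ge1$ of the $\omega_i$ vanish, and let $\Omega'$ contain the others. If $j<r$, we define $\cW_m(p,\Omega)$ by appending $j$ values $\infty$ to a sample from $\cW_{m-j}(p-j,\Omega')$. If $j\ge r$, we take $m-r$ zeros and $r$ values $\infty$.

\begin{lemma}\label{lem:cont}
As a distribution on $[0,\infty]^m$, $\cW_m(p,\Omega)$ is weakly continuous in $\Omega\ge0$.
\end{lemma}
\begin{proof}
It suffices to let positive matrices tend to $\Omega$. By symmetry, we may assume that $\omega_1,\dots,\omega_j$ are the entries that tend to zero, where $j\ge0$. We use the same gamma variables in (\ref{secular}) throughout. That equation has one simple root between any two consecutive poles and one above the largest pole.

In the first $j$ steps, all roots tend to infinity. Indeed, suppose that all $y_i$ do so. If $\gamma_0>0$, a bounded root would force $\gamma_0/z\to0$, which is impossible. If $\gamma_0=0$, every root exceeds $\min_iy_i$. The last observation applies to all later steps if $j\ge r$, which settles that case.

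Let $j<r$. In each later step, the $j$ diverging poles produce $j$ diverging roots, and their terms in (\ref{secular}) tend to zero on bounded sets. The other roots converge to those of the equation without these terms. Since $p-h=(p-j)-(h-j)$, this is the recursion for $\cW_{m-j}(p-j,\Omega')$.
\end{proof}

\section{Exact distribution of eigenvalues of a beta-Wishart matrix}
In this section, $p$ is admissible and $\Lambda\sim\cW_m(p,\Omega)$. For $\Omega>0$, let $\xi\in\mathbb R^r$ consist of the reciprocals of the positive $\lambda_i$, and let $\mathbf 1=(1,\dots,1)$. For $m=1$, the following lemma reflects the known fact that the time at which a squared Bessel process reaches zero is a reciprocal gamma variable~\cite{GY}.

\begin{lemma}\label{lem:pde}
Let $f$ be bounded and measurable on $\mathbb R^r$. For $\sigma\in\mathbb R$ and $\Omega>0$, the function $U(\sigma,\Omega)=\E f(\xi-\sigma\mathbf 1)$ is $C^1$ in $\sigma$ and $C^2$ in $\Omega$, and
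\begin{align}\label{heat}
\partial U/\partial\sigma=\cL_pU.
\end{align}
\end{lemma}
\begin{proof}
We have $\partial J=-(\tr\Lambda)J$, and $\cD$ has the same effect on $J$ in either argument. Writing $\cD_\Lambda$ for $\cD$ in the variables $\lambda_1,\dots,\lambda_m$, we get
\[
[\partial,\cD]J=-[\cD_\Lambda,\tr\Lambda]J=-2\Big\{\sum_i\lambda_i^2\frac{\partial}{\partial\lambda_i}+(m-1)\theta\tr\Lambda\Big\}J .
\]
Therefore, with $b=1+(p+m-1)\theta$,
\begin{align}\label{LJ}
\cL_{-p}J=-\Big\{\sum_i\lambda_i^2\frac{\partial}{\partial\lambda_i}+b\tr\Lambda\Big\}J .
\end{align}
This remains valid when $m-r$ of the $\lambda_i$ are set to zero. By (\ref{density}), the density of $\xi$ is
\[
g(\xi;\Omega)=c_0|\Omega|^{p\theta}\prod_i\xi_i^{-b}\prod_{i<j}|\xi_i-\xi_j|^{2\theta}J(\Omega,\Lambda).
\]
The differences $\xi_i-\xi_j$ are invariant under translation by $\sigma\mathbf 1$, and $\partial/\partial\xi_i=-\lambda_i^2\,\partial/\partial\lambda_i$. Thus (\ref{conj2}) and (\ref{LJ}) give
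\begin{align}\label{transport}
\frac{\partial}{\partial\sigma}g(\xi+\sigma\mathbf 1;\Omega)=\cL_p\,g(\xi+\sigma\mathbf 1;\Omega).
\end{align}
By (\ref{J}), an $\Omega$-derivative of $J$ of order $l$ is bounded by $(\tr\Lambda)^le^{-\min_i\omega_i\tr\Lambda}$. Hence $g$ and its $\Omega$-derivatives are dominated by integrable functions, locally uniformly in $\Omega>0$. They also vanish exponentially as $\min_i\xi_i\downarrow0$, so (\ref{transport}) holds for all $\sigma$ when $g$ is extended by zero. Since $U=\int f(\xi)g(\xi+\sigma\mathbf 1;\Omega)\,d\xi$, we may apply $\cL_p$ under the integral sign. The result is continuous in $\sigma$, because translation is continuous in $L^1$. Integrating (\ref{transport}) in $\sigma$ and then against $f$ proves (\ref{heat}).
\end{proof}

\begin{lemma}\label{lem:unique}
Let $V(\sigma,\Omega)$ be bounded and continuous on $(0,\sigma_0]\times[0,\infty)^m$ and symmetric in $\Omega$. Suppose that
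\begin{itemize}
\item[\rm(a)] for $\Omega>0$, $V$ is $C^1$ in $\sigma$ and $C^2$ in $\Omega$, and satisfies {\rm(\ref{heat})};
\item[\rm(b)] $V=0$ when $|\Omega|=0$;
\item[\rm(c)] $V\to0$ as $\sigma\downarrow0$, locally uniformly in $\Omega>0$.
\end{itemize}
Then $V=0$.
\end{lemma}
\begin{proof}
Let $M=\sup|V|$ and $\epsilon,\delta>0$. By Lemma~\ref{lem:pde}, the function $U_\epsilon(\sigma,\Omega)=\Pr(|\lambda_m^{-1}-\sigma|<\epsilon)$ solves (\ref{heat}). On $(0,\sigma_0]\times(0,\infty)^m$, put
\[
G=V-MU_\epsilon-\delta\{\tr\Omega+(|c|+1)\sigma\}.
\]
Since $\cL_p\tr\Omega=c$, we have $\partial G/\partial\sigma-\cL_pG<0$.

Suppose that $\sup G>0$. A maximizing sequence is bounded, so it has a limit point $(\sigma_*,\Omega_*)$. Condition (b) excludes $\sigma_*>0$ with $|\Omega_*|=0$, and (c) excludes $\sigma_*=0$ with $\Omega_*>0$. If $\sigma_*=0$ and $|\Omega_*|=0$, then $\lambda_m\to\infty$ in probability by Lemma~\ref{lem:cont}. Hence $U_\epsilon\to1$ and $\limsup G\le0$, which excludes this case too.

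The maximum is therefore attained with $\sigma_*>0$ and $\Omega_*>0$. There $\partial G/\partial\sigma\ge0$, the gradient in $\Omega$ vanishes, and the Hessian is negative semidefinite. Using (\ref{diagonal}) for equal entries, we get $\cL_pG\le0$, a contradiction. Thus $G\le0$. Since $\lambda_m$ has a density, letting $\epsilon,\delta\downarrow0$ gives $V\le0$. The same argument applies to $-V$.
\end{proof}

For $\Omega\ge0$, let $\kappa(t)$ be the Markov process on $P_m$ that starts at $\emptyset$ and jumps from $\kappa$ to $\kappa+e_i$ at the rate
\[
\psi_i^+(\kappa)\,\varphi_{\kappa+e_i}(\Omega)/\varphi_\kappa(\Omega).
\]
It visits only partitions with $\varphi_\kappa(\Omega)>0$. By (\ref{pieri}), its total jump rate is the constant $\tr\Omega$. Hence, by (\ref{binom}), its transition probability from $\mu$ to $\kappa$ in time $t$ is
\begin{align}\label{transition}
\etr(-t\Omega)\binom{\kappa}{\mu}t^{|\kappa|-|\mu|}\frac{D_\kappa(\Omega)}{D_\mu(\Omega)}.
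\end{align}
For $m=1$ it is a Poisson process, and the next theorem reduces to the fact that its arrival times are gamma variables.

\begin{theorem}\label{th:hit}
Let $\beta>0$, let $p$ be admissible, and let $\Omega\ge0$. Let $\mathcal I$ be the set of $k\in\{1,\dots,m\}$ for which $a_k=(p-m+k)\theta$ is a positive integer, and put $T_k=\inf\{t:\kappa_k(t)\ge a_k\}$. Then $(\lambda_k)_{k\in\mathcal I}$ and $(T_k)_{k\in\mathcal I}$ have the same joint distribution. In particular, for $k\in\mathcal I$ and $t>0$,
\[
\Pr(\lambda_k\le t)=\etr(-t\Omega)\sum_{\kappa\in P_m,\ \kappa_k\ge a_k}D_\kappa(t\Omega).
\]
\end{theorem}
\begin{proof}
For $k_1,\dots,k_s\in\mathcal I$ and $0<t_1\le\cdots\le t_s$, put
\[
U=\Pr(\lambda_{k_j}\le t_j,\ j\le s),\qquad
\widetilde U=\Pr(\kappa_{k_j}(t_j)\ge a_{k_j},\ j\le s).
\]
We must show that $U=\widetilde U$.

We first derive an equation for $\widetilde U$. Let $\Pi_k$ act on formal series in Jack polynomials by deleting the terms with $\kappa_k<a_k$. Put $\Pi_k(t)=\etr(-t\Omega)\,\Pi_k\,\etr(t\Omega)$. From (\ref{binom}) and (\ref{transition}),
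\begin{align}\label{product}
\widetilde U=\Pi_{k_s}(t_s)\cdots\Pi_{k_1}(t_1)\,1 .
\end{align}
As a power series in the $\omega_i$ and the increments $t_j-t_{j-1}$, where $t_0=0$, the function $\etr(t_s\Omega)\widetilde U$ has nonnegative coefficients bounded by those of $\etr(t_s\Omega)$. It is therefore entire and may be differentiated term by term.

For $k\in\mathcal I$, the truth of $\kappa_k\ge a_k$ changes in passing from $\kappa$ to $\kappa-e_i$ only if $i=k$ and $\kappa_k=a_k$. The corresponding coefficient in (\ref{lower}) is zero. Thus $\Pi_k$ commutes with $\cL_p$. It also commutes with $\cE$. By (\ref{conj1}),
\[
[\cL_p,\Pi_k(t)]=t^2\etr(-t\Omega)\,[\tr\Omega,\Pi_k]\,\etr(t\Omega)=-t^2\frac{d}{dt}\Pi_k(t).
\]
Moving $\cL_p$ through the factors of (\ref{product}) and using $\cL_p1=0$, we obtain
\begin{align}\label{ward}
\cL_p\widetilde U=-\sum_jt_j^2\,\partial\widetilde U/\partial t_j .
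\end{align}

We now use induction on $m+s$, the case $s=0$ being trivial. Define $t_j(\sigma)$ by $1/t_j(\sigma)=1/t_j-1/t_s+\sigma$ for $0<\sigma\le\sigma_0=1/t_s$. Let $V(\sigma,\Omega)$ be $U-\widetilde U$ evaluated at these times. It is bounded and symmetric. It is continuous by Lemma~\ref{lem:cont}, because no $\lambda_k$ has an atom in $(0,\infty)$. Condition (a) of Lemma~\ref{lem:unique} follows from Lemma~\ref{lem:pde} and (\ref{ward}).

For (b), let $\omega_m=0$. Then $\lambda_m=\infty$ and $\kappa_m(t)=0$, so both probabilities vanish if some $k_j=m$. Otherwise $a_{k_j}>0$ implies $p>1$, and both probabilities reduce to those for $(m-1,p-1)$. This reduction leaves the $a_k$ unchanged, so the induction hypothesis gives $V=0$.

For (c), drop the last condition from both events. The remaining probabilities agree by induction. With $a=a_{k_s}$, it follows that
\[
|V(\sigma,\Omega)|\le\Pr(\lambda_m>1/\sigma)+R_a(\Omega/\sigma)\le\sigma p\theta\tr\Omega^{-1}+R_a(\Omega/\sigma),
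\]
where we used (\ref{moment}) and Markov's inequality. Now (\ref{decay}) gives (c). Lemma~\ref{lem:unique} yields $V(\sigma_0,\Omega)=0$, as required.
\end{proof}

For the rest of this section, let $\beta=1$ and let $p$ be a positive integer. To treat $a_k\notin\mathbb Z$, we allow real indices $\kappa_1\ge\cdots\ge\kappa_m\ge\kappa_{m+1}=0$. Let $X_{[i]}$ be the leading $i\times i$ block of $X\ge0$, and put
\begin{align}\label{spherical}
\Delta_\kappa(X)=\prod_{i=1}^m|X_{[i]}|^{\kappa_i-\kappa_{i+1}},\qquad
\varphi_\kappa(\Omega)=\int_{O(m)}\Delta_\kappa(H^\top\Omega H)\,(dH),
\end{align}
where $0^0=1$ and $(dH)$ is the Haar probability measure. This spherical function is continuous on $\Omega\ge0$ and agrees with the earlier $\varphi_\kappa$ for partitions~\cite[Chapter~XI]{FK94}. For $\Omega>0$, it is defined for all $\kappa\in\mathbb C^m$. We put $D_\kappa=d_\kappa\varphi_\kappa$, where (\ref{d}) now reads
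\begin{align}\label{dreal}
d_\kappa=\prod_{i=1}^m\frac{\Gamma(1/2)}{\Gamma(i/2)\Gamma(\ell_i+1)}\prod_{i<j}(\ell_i-\ell_j).
\end{align}
In $(a)_\kappa$, we read $(u)_v=\Gamma(u+v)/\Gamma(u)$ if $v\notin\mathbb Z$. This will be needed only for $u>0$.

\begin{lemma}\label{lem:real}
Let $\beta=1$ and let $\kappa_1\ge\cdots\ge\kappa_m\ge0$ be real.

\noindent{\rm(i)} Equation {\rm(\ref{lower})} holds for $\Omega>0$.

\noindent{\rm(ii)} At $\omega_m=0$, $D_\kappa$ vanishes if $\kappa_m>0$, and otherwise it becomes $D_\kappa$ in $m-1$ variables.

\noindent{\rm(iii)} Equation {\rm(\ref{moment})} holds if $p$ is a positive integer and $\kappa_i\in\mathbb Z$ for all $i>p$.
\end{lemma}
\begin{proof}
(i) Fix $\Omega$ and multiply (\ref{lower}) by $\prod_{i<j}(\ell_i-\ell_j)$. By (\ref{spherical}), both sides are entire functions of the variables $v_i=\kappa_i-\kappa_{i+1}$, bounded by $K(1+\|v\|)^K\exp(K\sum_i|\Re v_i|)$. They agree when all $v_i$ are nonnegative integers. Carlson's theorem, applied to one variable at a time, shows that they agree everywhere.

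(ii) The first claim is clear from (\ref{spherical}). For an $m\times m$ standard normal matrix $G$, the QR decomposition gives $\E\Delta_\kappa(G^\top\Omega G/2)=(m/2)_\kappa\varphi_\kappa(\Omega)$. If $\kappa_m=\omega_m=0$, the left side involves only $G_{[m-1]}$. Hence $(m/2)_\kappa\varphi_\kappa$ is unchanged when $m$ is replaced by $m-1$. By (\ref{dreal}), so is $d_\kappa/(m/2)_\kappa$.

(iii) As before, we may take $t=0$. For $W\sim W^1_m(p,\Sigma)$, Bartlett's decomposition gives $\E\Delta_\kappa(W/2)=(p/2)_\kappa\Delta_\kappa(\Sigma)$. If $\kappa$ has more than $p$ positive entries, both sides are zero. Replace $W$ by $H^\top WH$ and integrate over $H$.
\end{proof}

For $a\in\{\frac12,\frac32,\dots\}$, let $\cH_k(a)$ be the set of $\kappa$ such that
\[
\kappa_1\ge\cdots\ge\kappa_k\ge a>\kappa_{k+1}\ge\cdots\ge\kappa_m\ge0,
\]
where $\kappa_1,\dots,\kappa_k\in\frac12+\mathbb Z$ and the other entries are integers.

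\begin{theorem}\label{th:half}
Let $\beta=1$, let $p$ be a positive integer, and let $\Omega\ge0$. Suppose that $1\le k\le m$ and that $p-m+k$ is positive and odd. Then, for $t>0$ and with $\lambda_{m+1}=\infty$,
\begin{align}\label{half}
\Pr(\lambda_k\le t<\lambda_{k+1})=\etr(-t\Omega)\sum_{\kappa\in\cH_k(a_k)}D_\kappa(t\Omega).
\end{align}
\end{theorem}
\begin{proof}
Write $\cH=\cH_k(a_k)$, $F=\sum_{\kappa\in\cH}D_\kappa$ and $S(\Omega)=\etr(-\Omega)F(\Omega)$. We have $\varphi_\kappa(\Omega)\le(\max_i\omega_i)^{|\kappa|}$. On compact subsets of $\Omega>0$, the first two derivatives of $\varphi_\kappa$ are bounded by $K^{1+|\kappa|}$. By (\ref{dreal}), $F$ is therefore continuous on $\Omega\ge0$ and can be differentiated twice term by term on $\Omega>0$.

We use induction on $m\ge k$, with $k$ and $p-m$ fixed. If $m=k$, then $\cH=\{\mu+(p/2)\mathbf 1:\mu\in P_m\}$, and (\ref{dreal}) gives
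\[
S(\Omega)=\frac{\Gamma_m\{(m+1)/2\}}{\Gamma_m\{(p+m+1)/2\}}|\Omega|^{p/2}\etr(-\Omega)\,
{}_1F_1\Big(\frac{m+1}2;\frac{p+m+1}2;\Omega\Big),
\]
where $\Gamma_m$ is the multivariate gamma function. By Kummer's relation, (\ref{half}) is then the known distribution of the largest Wishart eigenvalue; see \cite[Section~9.7]{Muirhead} for $p\ge m$ and \cite{SH21} for $p<m$.

Let $m>k$. We first show that
\begin{align}\label{Feq}
\cL_pF=(\cE+c)F.
\end{align}
Suppose that $\kappa\in\cH$ but $\kappa-e_i\notin\cH$. Then either $i<m$ and $\kappa_i=\kappa_{i+1}$, or $i=k$ and $\kappa_k=a_k$, or $i=m$ and $\kappa_m=0$. In these cases $\psi_i^-(\kappa)$, $\kappa_i-a_i$ and $\ell_i$ vanish, respectively. Hence, by (\ref{lower}), $\cL_pF$ contains only terms with indices in $\cH$.

Take $\mu\in\cH$ and write $\ell_i=\mu_i+(m-i)\theta$. If $\mu+e_i\in\cH$, then (\ref{dreal}) gives
\[
d_{\mu+e_i}(\ell_i+1)\psi_i^-(\mu+e_i)=d_\mu\psi_i^+(\mu).
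\]
The coefficient of $D_\mu$ in $\cL_pF$ is thus
\begin{align}\label{coef}
\sum_{i:\ \mu+e_i\in\cH}(\mu_i+1-a_i)\psi_i^+(\mu).
\end{align}
If $\mu+e_i\notin\cH$, then either $\mu_i=\mu_{i-1}$, so that $\psi_i^+(\mu)=0$, or $i=k+1$ and $\mu_i+1=a_k+\frac12=a_i$. We may therefore sum over all $i$ in (\ref{coef}). Adding the residues of $(z+u)\prod_j\{1+\theta/(z-\ell_j)\}$ gives
\[
\sum_i(\ell_i+u)\psi_i^+(\mu)=\sum_i\ell_i+mu+\theta m(m-1)/2 .
\]
For $u=1-p\theta$, this shows that (\ref{coef}) equals $|\mu|+c$, which proves (\ref{Feq}). By (\ref{conj1}), we obtain $\cL_pS=-\cE S$. Hence $S(\Omega/\sigma)$ solves (\ref{heat}).

We next bound $S$. For $\kappa\in\cH$, the two vectors $\kappa^\pm=\kappa\pm\frac12(e_1+\cdots+e_k)$ are partitions whose last part is less than $a_k$. The Cauchy--Schwarz inequality in (\ref{spherical}) gives $\varphi_\kappa^2\le\varphi_{\kappa^-}\varphi_{\kappa^+}$. For the $\ell_i$ of $\kappa$, we have $\ell_i-\ell_j\ge1$ when $i\le k<j$. Moreover, $\Gamma(\ell+\frac12)\Gamma(\ell+\frac32)/\Gamma(\ell+1)^2$ is bounded for $\ell\ge\frac12$. Thus (\ref{dreal}) gives $d_\kappa^2\le Kd_{\kappa^-}d_{\kappa^+}$. Applying the Cauchy--Schwarz inequality to the sum, we get
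\begin{align}\label{Sbound}
0\le S(\Omega)\le KR_{a_k}(\Omega).
\end{align}

Finally, put $V(\sigma,\Omega)=\Pr(\lambda_k\le1/\sigma<\lambda_{k+1})-S(\Omega/\sigma)$. It is continuous and symmetric, and it is bounded by (\ref{Sbound}). Condition (a) of Lemma~\ref{lem:unique} follows from Lemma~\ref{lem:pde} and the equation for $S$. Condition (b) follows from Lemma~\ref{lem:real}(ii) and the induction hypothesis. Condition (c) follows from (\ref{Sbound}), (\ref{decay}) and $\Pr(\lambda_{k+1}>1/\sigma)\le\sigma p\theta\tr\Omega^{-1}$. Hence $V=0$.
\end{proof}

\section{Exact distribution of eigenvalues of a singular beta $F$-matrix}
Let $\Sigma>0$ and $p>m-1$, and let $n$ be a positive integer. The singular case is $n<m$, but we also allow $n\ge m$. For $\beta>0$, we define the eigenvalues $q_1\ge\cdots\ge q_m$ of the beta $F$-ensemble by
\begin{align}\label{model}
\Omega\sim\cW_m(n,\Sigma^{-1}),\qquad \Lambda\mid\Omega\sim\cW_m(p,\Omega),\qquad q_k=1/\lambda_k .
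\end{align}
Exactly $\min(m,n)$ of them are positive. For $n\ge m$, this is the two-stage construction of Dubbs and Edelman~\cite{DE}.

For $\beta=1,2,4$ and integer $p$, (\ref{model}) is the distribution of the eigenvalues of $AB^{-1}$ in Section~1. To see this, take $\Sigma_1=\Sigma$ and $\Sigma_2=I_m$, and let $\Omega$ contain the eigenvalues of $\theta A$. For fixed $A>0$, the eigenvalues of $A^{-1/2}BA^{-1/2}$ have the distribution $\cW_m(p,\Omega)$. The eigenvalues of $AB^{-1}$ are continuous in $A\ge0$, so Lemma~\ref{lem:cont} covers singular $A$.

To state both parities together, put
\[
\cS_k(a)=\begin{cases}
\{\kappa\in P_m:\kappa_k\ge a\}, & a=1,2,\dots,\\
\cH_k(a)\cup\{\kappa\in P_m:\kappa_{k+1}>a\}, & a=\frac12,\frac32,\dots,
\end{cases}
\]
where $\kappa_{m+1}=0$. The second line is used only for $\beta=1$.

\begin{theorem}\label{th:F}
Let $q_1,\dots,q_m$ be given by {\rm(\ref{model})}. Let $1\le k\le\min(m,n)$, $x>0$ and $Z=\Sigma(\Sigma+xI_m)^{-1}$.

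\noindent{\rm(i)} Suppose either that $\beta\in\{1,2,4\}$ and $p\ge m$ is an integer, or that $\beta>0$ and $a_k=(p-m+k)\theta$ is an integer. Then
\begin{align}\label{upper}
\Pr(q_k>x)=|I_m-Z|^{n\theta}\sum_{\kappa\in\cS_k(a_k)}(n\theta)_\kappa D_\kappa(Z).
\end{align}
{\rm(ii)} Suppose that $\beta\in\{1,2,4\}$ and $p\ge m$ is an integer. With $b_k=(n-k+1)\theta$,
\begin{align}\label{lowertail}
\Pr(q_k\le x)=|Z|^{p\theta}\sum_{\kappa\in\cS_{m-k+1}(b_k)}(p\theta)_\kappa D_\kappa(I_m-Z).
\end{align}
Both series have nonnegative terms and converge for all $x>0$.
\end{theorem}
\begin{proof}
(i) For $t=1/x$, we have
\begin{align}\label{conditional}
\Pr(\lambda_k\le t\mid\Omega)=\sum_{\kappa\in\cS_k(a_k)}t^{|\kappa|}\etr(-t\Omega)D_\kappa(\Omega).
\end{align}
If $a_k$ is an integer, this is Theorem~\ref{th:hit}. Otherwise $\beta=1$ and $a_k+\frac12$ is an integer. We then use (\ref{half}), and for $k<m$ we add $\Pr(\lambda_{k+1}\le t\mid\Omega)$ from Theorem~\ref{th:hit}.

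The terms in (\ref{conditional}) are nonnegative, so we may take their means one by one. By (\ref{moment}) and Lemma~\ref{lem:real}(iii), which applies because $k\le n$,
\begin{align}\label{weight}
\E[t^{|\kappa|}\etr(-t\Omega)D_\kappa(\Omega)]=|I_m-Z|^{n\theta}(n\theta)_\kappa D_\kappa(Z).
\end{align}
Since $q_k$ has no atom at $x$, this proves (\ref{upper}).

(ii) We use the matrices with $\Sigma_1=I_m$ and $\Sigma_2=\Sigma^{-1}$, and condition on $B$. Let $\Omega$ now contain the eigenvalues of $\theta B$, so that $\Omega\sim\cW_m(p,\Sigma)$. Given $B$, the eigenvalues of $B^{-1/2}AB^{-1/2}$ have the distribution $\cW_m(n,\Omega)$, and $q_k$ is the $(m-k+1)$th smallest. Theorems~\ref{th:hit} and~\ref{th:half} apply with $n$ in place of $p$, and the threshold for this index is $(n-k+1)\theta=b_k$. We therefore obtain (\ref{conditional}) with $t=x$ and the set $\cS_{m-k+1}(b_k)$. Taking means as before and using $x(\Sigma+xI_m)^{-1}=I_m-Z$ gives (\ref{lowertail}).
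\end{proof}

The case $k=1$ gives back the known formulas.

\begin{corollary}\label{cor:largest}
Let $\beta\in\{1,2,4\}$ and let $p\ge m$ be an integer. Then
\begin{align}\label{largest}
\Pr(q_1\le x)&=C\,|Z|^{p\theta}|I_m-Z|^{n\theta}\nonumber\\
&\quad\times{}_2F_1\big((m-1)\theta+1,(n+p)\theta;(m+n-1)\theta+1;I_m-Z\big),
\end{align}
where ${}_2F_1(u,v;w;X)=\sum_{\mu\in P_m}(u)_\mu(v)_\mu D_\mu(X)/(w)_\mu$ and
\[
C=\prod_{j=0}^{m-1}\frac{\Gamma\{(n+p-j)\theta\}\Gamma(j\theta+1)}{\Gamma\{(p-j)\theta\}\Gamma\{(n+j)\theta+1\}}.
\]
If $a_1$ is an integer, then $\Pr(q_1\le x)$ is also the finite sum $|I_m-Z|^{n\theta}\sum_{\kappa_1<a_1}(n\theta)_\kappa D_\kappa(Z)$.
\end{corollary}
\begin{proof}
The set $\cS_m(n\theta)$ consists of $\kappa=\mu+n\theta\mathbf 1$ with $\mu\in P_m$. We have $\varphi_\kappa(X)=|X|^{n\theta}\varphi_\mu(X)$, and (\ref{d}) gives
\[
(p\theta)_\kappa d_\kappa=C\,\frac{((m-1)\theta+1)_\mu((n+p)\theta)_\mu}{((m+n-1)\theta+1)_\mu}\,d_\mu .
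\]
Substitution in (\ref{lowertail}) gives (\ref{largest}). The weights (\ref{weight}) sum to one over $P_m$, so the last claim follows from (\ref{upper}).
\end{proof}

By Euler's relation, (\ref{largest}) equals
\[
C\,|x\Sigma^{-1}|^{n\theta}\,{}_2F_1\big(n\theta,(n+p)\theta;(m+n-1)\theta+1;-x\Sigma^{-1}\big).
\]
This is Theorem~3 of~\cite{SH22}, in the form used in the proof of Corollary~2 there. The next theorem gives joint distributions.

\begin{theorem}\label{th:joint}
Let $\beta>0$ and let $q_1,\dots,q_m$ be given by {\rm(\ref{model})}. Let $k_1,\dots,k_s\le\min(m,n)$ be indices for which $a_{k_j}$ is an integer. For $x_1\ge\cdots\ge x_s>0$, put $x_0=\infty$ and $Z=\Sigma(\Sigma+x_sI_m)^{-1}$. Then
\begin{align*}
&\Pr(q_{k_1}>x_1,\dots,q_{k_s}>x_s)\\
&\quad=|I_m-Z|^{n\theta}\sum(n\theta)_{\kappa^{(s)}}D_{\kappa^{(s)}}(Z)
\prod_{j=1}^s\binom{\kappa^{(j)}}{\kappa^{(j-1)}}\Big(\frac{x_s}{x_j}-\frac{x_s}{x_{j-1}}\Big)^{|\kappa^{(j)}|-|\kappa^{(j-1)}|},
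\end{align*}
where the sum runs over chains $\emptyset=\kappa^{(0)}\subseteq\kappa^{(1)}\subseteq\cdots\subseteq\kappa^{(s)}$ in $P_m$ with $\kappa^{(j)}_{k_j}\ge a_{k_j}$ for all $j$. For integer $p$, this covers all eigenvalues if $\beta$ is even, and those with even $p-m+k$ if $\beta=1$.
\end{theorem}
\begin{proof}
Put $t_j=1/x_j$. Given $\Omega$, Theorem~\ref{th:hit} and (\ref{transition}) express the probability as the sum over these chains of
\[
\etr(-t_s\Omega)D_{\kappa^{(s)}}(\Omega)\prod_{j=1}^s\binom{\kappa^{(j)}}{\kappa^{(j-1)}}(t_j-t_{j-1})^{|\kappa^{(j)}|-|\kappa^{(j-1)}|}.
\]
All terms are nonnegative. Taking their means by (\ref{weight}) with $t=t_s$ completes the proof.
\end{proof}

\section{Numerical examples}
When $a_k$ is an integer, the truncation error of (\ref{upper}) is easy to control. The weights (\ref{weight}) form a probability distribution on $P_m$. Any partial sum over $\kappa_k\ge a_k$ is therefore a lower bound for $\Pr(q_k>x)$, and one minus any partial sum over $\kappa_k<a_k$ is an upper bound.

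We first give an intermediate eigenvalue in closed form. Let $\beta=1$, $p=m\ge3$, $n=3$ and $k=2$. Then $a_2=1$, so the complement of $\cS_2(1)$ consists of the partitions $(j)$, $j\ge0$. We have $(3/2)_j=(2j+1)(1/2)_j$ and $\sum_j(1/2)_jD_{(j)}(Z)u^j=|I_m-uZ|^{-1/2}$. Hence
\begin{align}\label{middle}
\Pr(q_2\le x)=|I_m-Z|^{3/2}\Big(1+2\frac{d}{du}\Big)|I_m-uZ|^{-1/2}\Big|_{u=1}
=\frac{1+\tr\Sigma/x}{|I_m+\Sigma/x|}.
\end{align}
Table~\ref{table} lists some values of (\ref{middle}) in a singular case.

\begin{table}[ht]
\centering
\caption{$\Pr(q_2\le x)$ for $\beta=1$, $p=m=4$, $n=3$ and $\Sigma=\diag(1/4,1/3,1/2,1)$}\label{table}
\begin{tabular}{cccccc}
\hline
$x$ & $1/4$ & $1/2$ & $1$ & $2$ & $4$\\
\hline
exact & $2/15$ & $31/90$ & $37/60$ & $112/135$ & $9344/9945$\\
decimal & 0.133 & 0.344 & 0.617 & 0.830 & 0.940\\
\hline
\end{tabular}
\end{table}

We next compare the half-integer series with a direct integration. Let $\beta=1$, $m=n=2$, $p=4$ and $\Sigma=I_2$, and put $z=1/(1+x)$. The variables $y_i=1/(1+q_i)$ have the density $3(y_2-y_1)\prod_iy_i^{1/2}(1-y_i)^{-1/2}$ on $0<y_1<y_2<1$. This gives
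\[
\Pr(q_1>x\ge q_2)=\frac{3\pi}4z^{3/2}(1-z)^{1/2}
=(1-z)^2z^{3/2}\Big(\frac{3\pi}4+\frac{9\pi}8z+\frac{45\pi}{32}z^2+\cdots\Big).
\]
By Theorem~\ref{th:F}, the same probability is $(1-z)^2\sum_{\kappa\in\cH_1(3/2)}(1)_\kappa d_\kappa z^{|\kappa|}$. For $\kappa=(\frac32,0)$, $(\frac52,0)$, $(\frac32,1)$, $(\frac72,0)$ and $(\frac52,1)$, the values of $(1)_\kappa d_\kappa$ are $3\pi/4$, $15\pi/16$, $3\pi/16$, $35\pi/32$ and $5\pi/16$. Grouped by degree, they give the three coefficients above.

\section{Conclusion}
For central real, complex and quaternion $F$-matrices with arbitrary covariance matrices and a nonsingular denominator, we obtained the distribution of every ordered eigenvalue as a series with nonnegative terms. The formula of Shimizu and Hashiguchi is the case of the largest eigenvalue. For every $\beta>0$, we also obtained the joint distribution of the eigenvalues $q_k$ for which $(p-m+k)\beta/2$ is an integer. We have no corresponding series for joint distributions that involve the other indices, or for their marginal distributions when $\beta\notin\{1,2,4\}$ or $p$ is not an integer.

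\end{document}
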